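\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]

\title{Quantitative Equivalent Conditions for Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bruno and Vaccaro characterized the majorization $\x\prec\y$ of nonnegative,
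nonincreasing $n$-vectors by triangular row-stochastic matrices, and by sequences of
at most $n-1$ triangular transforms on two coordinates. We strengthen these
characterizations by means of an explicit number $\beta\in[1,n]$, defined from
the partial sums of $\x$ and $\y$. For every such pair, the least maximal column sum
of the lower triangular matrix is exactly $\beta$, and the least maximal row support
of the upper triangular matrix is $\lceil\beta\rceil$ or $\lceil\beta\rceil+1$.
At most $n-1$ transforms, arranged in $\lceil\log_2\beta\rceil+3$ parallel rounds,
suffice, while $\lceil\log_2\beta\rceil$ rounds are necessary. The exact row support
and the exact number of rounds are NP-hard to compute. We also show that $n-1$
classical $\bT$-transforms in $\lceil\log_2 n\rceil$ rounds always suffice, which is
optimal in the worst case. We apply these results to R\'enyi entropies and to
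Horn's theorem.
\end{abstract}

\section{Introduction}

Majorization grew out of attempts to compare distributions of income. Since the work
of Hardy, Littlewood and P\'olya \cite{HLP} it has become a standard source of
inequalities \cite{MOA}, with uses in matrix analysis \cite{Horn}, information theory
\cite{CGV,HV,Li}, polyhedral optimization \cite{Goe,KP} and thermodynamics \cite{CCGL}.
Much of its usefulness comes from the fact that a relation $\x\prec\y$ can be
witnessed by a stochastic matrix, or by a short sequence of operations on two coordinates.

Bruno and Vaccaro \cite{BV} gave witnesses of a triangular kind. For nonnegative
nonincreasing vectors, they proved that $\x\prec\y$ is equivalent to each of the
following: $\y=\x\bL$ for a lower triangular row-stochastic $\bL$; $\x=\y\bU$ for an
upper triangular row-stochastic $\bU$; the two vectors are linked by at most $n-1$
elementary triangular transforms. We determine how economical these witnesses can be
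for each individual pair. The answer is governed by the least $b\geq1$ for which all the
inequalities
\[
y_{p+1}+\dots+y_{p+s}\ \leq\ x_{p+1}+\dots+x_{p+bs}
\]
hold, where $\x$ is padded with zeros and a fractional last term is counted
proportionally. Call this number $\beta$. We prove that:
\begin{itemize}
\item the largest column sum of $\bL$ can be made equal to $\beta$, and no smaller;
\item every row of $\bU$ can be limited to $\lceil\beta\rceil+1$ nonzero entries, and
some row always has at least $\lceil\beta\rceil$;
\item if transforms on disjoint pairs of coordinates may be performed together, then at
most $n-1$ transforms in
$\min\{\lceil\log_2\beta\rceil+3,\lceil\log_2n\rceil\}$ rounds suffice, and
$\lceil\log_2\beta\rceil$ rounds are needed however many transforms are used.
\end{itemize}
For comparison, the construction in \cite{BV} takes $(n-1)/2$ rounds on some pairs with
$\beta=2$. The bound $\lceil\log_2n\rceil$ also holds for $\bT$-transforms, so it
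sharpens the theorem of Hardy, Littlewood and P\'olya as well.

Section~\ref{pre} recalls the known conditions and defines $\beta$.
Sections~\ref{sec:L}, \ref{sec:U} and \ref{sec:R} prove the three statements above,
which are collected in Theorem~\ref{th:main}. Section~\ref{appl} contains two
applications.

\section{Preliminaries}\label{pre}

The symbols $\x$ and $\y$ always denote row vectors in $\mathbb{R}_+^n$ with
nonincreasing components and equal sums. As in \cite{BV}, the intermediate vectors in a
sequence of transforms need not be ordered. We put $x_j=y_j=0$ for $j>n$ and, for real
$t\geq0$,
\[
X(t)=\int_0^t x_{\lceil u\rceil}\,du,\qquad Y(t)=\int_0^t y_{\lceil u\rceil}\,du .
\]
Thus $X(k)=x_1+\dots+x_k$ at integers, and $X$ is linear between consecutive integers.

\begin{definition}
The vector $\x$ is \emph{majorized} by $\y$, written $\x\prec\y$, if
$X(k)\leq Y(k)$ for $k=1,\dots,n$.
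\end{definition}

\begin{definition}
Let $\bE_{ij}$ denote the matrix units, and let $i<j$ and $\lambda\in[0,1]$. The matrices
\[
\bA=\bI+\lambda(\bE_{ji}-\bE_{jj}),\qquad
\bB=\bI+\lambda(\bE_{ij}-\bE_{ii}),\qquad
\bT=\bI+\lambda(\bE_{ij}+\bE_{ji}-\bE_{ii}-\bE_{jj})
\]
are called an \emph{$\bA$-transform}, a \emph{$\bB$-transform} and a
\emph{$\bT$-transform} on the pair $\{i,j\}$. A \emph{round} is a product of transforms
of one type on pairwise disjoint pairs.
\end{definition}

Applied to $\bv\in\mathbb{R}_+^n$, a $\bB$-transform moves any chosen amount
$\delta\in[0,v_i]$ from coordinate $i$ to a later coordinate $j$. If
$\delta\leq v_i-v_j$, the same move can be made by a $\bT$-transform. The moves made by
$\bA$-transforms are exactly the reversals of those made by $\bB$-transforms. Hence any
bound on the number of $\bB$-transforms, or of their rounds, leading from $\y$ to $\x$
holds equally for $\bA$-transforms leading from $\x$ to $\y$.

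The classical result \cite{HLP,MOA} is that $\x\prec\y$ if, and only if, $\x$ is obtained
from $\y$ by at most $n-1$ $\bT$-transforms. The theorem we strengthen is the following.

\begin{theorem}[Bruno and Vaccaro \cite{BV}]\label{th:BV}
The following conditions are equivalent:
\begin{enumerate}
\item[(1)] $\x\prec\y$;
\item[(2)] $\y=\x\bL$ for a lower triangular row-stochastic matrix $\bL$;
\item[(3)] $\x=\y\bU$ for an upper triangular row-stochastic matrix $\bU$;
\item[(4)] at most $n-1$ $\bB$-transforms lead from $\y$ to $\x$ (equivalently, at most
$n-1$ $\bA$-transforms lead from $\x$ to $\y$).
\end{enumerate}
The matrices in (2) and (3) can be chosen with at most $2n-1$ nonzero entries.
\end{theorem}

Li \cite[Lemma 10 of the arXiv version]{Li}, building on \cite{CGV} and on Walker's alias
method, obtained (2) with at most one nonzero off-diagonal entry in each row of $\bL$.
Cunden et al.\ \cite{CCGL} extend (3) to block triangular matrices.
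As for rounds, the work of Goemans \cite{Goe}, in the form given by Kaibel and Pashkovich
\cite[Proposition 5]{KP}, shows that $\bT$-transforms placed along a sorting network
realize every majorization. With the networks of \cite{AKS}, this gives $O(\log n)$ rounds
and $O(n\log n)$ transforms. None of these results identifies the optimum for a given
pair. For that purpose we refine the order itself.

\begin{definition}
For real $b\geq1$, we write $\x\prec_b\y$ if
\begin{equation}\label{eq:W}
Y(p+s)-Y(p)\leq X(p+bs)-X(p)
\end{equation}
for all integers $p\geq0$ and $s\geq1$ with $p+s\leq n$.
\end{definition}

Taking $s=n-p$ in \eqref{eq:W} gives $X(p)\leq Y(p)$, so $\x\prec_b\y$ implies
$\x\prec\y$. Conversely, if $\x\prec\y$, then
\[
Y(p+s)-Y(p)\leq X(n)-X(p)=X(p+ns)-X(p).
\]
Thus $\prec_n$ is majorization, while the case $s=1$ shows that $\prec_1$ is equality.

For $\x\prec\y$, let $t_{p,s}$ be the least $t\geq0$ with
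$X(p+t)-X(p)\geq Y(p+s)-Y(p)$, and define
\begin{equation}\label{eq:beta}
\beta=\beta(\x,\y)=\max\Bigl\{1,\ \max_{p,s}\frac{t_{p,s}}{s}\Bigr\}\in[1,n].
\end{equation}
Then $\x\prec_b\y$ if, and only if, $b\geq\beta$. For fixed $p$, the numbers $t_{p,s}$ are
nondecreasing in $s$ and can be found in one scan of $\x$. So $\beta$ is computable with
$O(n^2)$ arithmetic operations.

We shall use one consequence of the ordering of $\x$. For any real $t\geq0$,
\begin{equation}\label{eq:top}
0\leq w_j\leq1\ \text{ and }\ \sum_{j>p}w_j\leq t
\quad\Longrightarrow\quad
\sum_{j>p}w_jx_j\leq X(p+t)-X(p).
\end{equation}
Indeed, the sum is largest when the weight is placed on the earliest indices.

\section{Majorization by lower triangular matrices with bounded column sums}\label{sec:L}

We first show that \eqref{eq:W} allows us to cut the masses $y_i$ out of $\x$ on sets of
length $b$. The device of sliding an interval until it has the right mass, and then
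removing it, is familiar from the shadows of atoms in martingale transport \cite{BJ}.
The point here is that it preserves \eqref{eq:W} when the smallest mass is treated first.

\begin{lemma}\label{lem:cut}
Let $g\geq0$ be a step function of bounded support on $[0,\infty)$, let $b\geq1$, and let
$y_1\geq\dots\geq y_m\geq0$ satisfy
\begin{equation}\label{eq:g}
y_{p+1}+\dots+y_{p+s}\leq\int_p^{p+bs}g\qquad(p\geq0,\ s\geq1,\ p+s\leq m).
\end{equation}
Then there are disjoint sets $E_1,\dots,E_m$, each a finite union of intervals, such that
$E_i\subseteq[i-1,\infty)$, $E_i$ has length $b$, and $\int_{E_i}g=y_i$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being empty. The continuous function
$a\mapsto\int_a^{a+b}g$ is at least $y_m$ at $a=m-1$ and vanishes for large $a$. Choose
$a\geq m-1$ at which it equals $y_m$, and put $E_m=[a,a+b)$. Let $\psi(t)=t$ for $t<a$ and
$\psi(t)=t+b$ for $t\geq a$, and put $\tilde g=g\circ\psi$.

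We check \eqref{eq:g} for $\tilde g$ when $p+s\leq m-1$. If $p+bs\leq a$, the integral is
unchanged. Otherwise $p\leq a<p+bs$, and
\[
\int_p^{p+bs}\tilde g=\int_p^{p+b(s+1)}g-y_m
\geq\sum_{i=p+1}^{p+s+1}y_i-y_m\geq\sum_{i=p+1}^{p+s}y_i ,
\]
since $y_{p+s+1}\geq y_m$. The induction hypothesis gives sets
$\tilde E_1,\dots,\tilde E_{m-1}$ for $\tilde g$. The map $\psi$ is injective, preserves
length, avoids $E_m$ and satisfies $\psi(t)\geq t$. So the sets $E_i=\psi(\tilde E_i)$
have the required properties.
\end{proof}

\begin{theorem}\label{th:L}
Let $b\geq1$ be real. Then $\x\prec_b\y$ if, and only if, $\y=\x\bL$ for a lower triangular
row-stochastic matrix $\bL$ all of whose column sums are at most $b$.
\end{theorem}

\begin{proof}
Let $\x\prec_b\y$, and apply Lemma~\ref{lem:cut} with $m=n$ and $g=x_j$ on $[j-1,j)$. Let
$n'$ be the number of positive components of $\x$. For $j\leq n'$, let $L_{ji}$ be the
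length of $E_i\cap[j-1,j)$. For $j>n'$, let row $j$ of $\bL$ be row $j$ of $\bI$.

The matrix is lower triangular because $E_i\subseteq[i-1,\infty)$, and
$(\x\bL)_i=\int_{E_i}g=y_i$. Since $\x$ and $\y$ have equal sums, the sets $E_i$ cover
$[0,n')$ up to a null set. Hence $\bL$ is row-stochastic. A column $i\leq n'$ has sum at
most the length $b$ of $E_i$, and every other column has sum $1$.

Conversely, let $\bL$ be as in the statement, and put $w_j=\sum_{i=p+1}^{p+s}L_{ji}$. Then
$0\leq w_j\leq1$, $w_j=0$ for $j\leq p$, and $\sum_jw_j\leq bs$. As
$Y(p+s)-Y(p)=\sum_jw_jx_j$, inequality \eqref{eq:W} follows from \eqref{eq:top}.
\end{proof}

For $b=n$ the restriction on the columns is void, and Theorem~\ref{th:L} reduces to the
equivalence of (1) and (2) in Theorem~\ref{th:BV}.

\begin{example}\label{ex:ladder}
Let $n=2m+1$ with $m\geq1$, and let
\[
\y=(2m,\underbrace{m,\dots,m}_{m},\underbrace{0,\dots,0}_{m}),\qquad
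\x=(m,\underbrace{m,\dots,m}_{m},\underbrace{1,\dots,1}_{m}).
\]
Only the first coordinate has $y_i>x_i$. The constructions of \cite{BV} and
\cite[Algorithm 1]{Li} therefore link it directly to each of the last $m$ coordinates, and
the first column of their matrix $\bL$ has sum $m+1$. Take instead the matrix with
$L_{11}=1$ and
\[
L_{i+1,i}=\frac{m+1-i}{m},\qquad L_{i+1,i+1}=\frac{i-1}{m},\qquad L_{m+1+i,\,i+1}=1
\qquad(1\leq i\leq m),
\]
all other entries being zero. It satisfies $\y=\x\bL$ and has column sums at most $2$.
Since $t_{0,1}=2$, we have $\beta=2$.
\end{example}

\section{Majorization by upper triangular matrices with sparse rows}\label{sec:U}

We turn to the number of nonzero entries in the rows of $\bU$, beginning with a necessary
condition.

\begin{lemma}\label{lem:nec}
If $\x=\y\bU$, where $\bU$ is upper triangular and row-stochastic with at most $k$ nonzero
entries in each row, then $\x\prec_k\y$.
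\end{lemma}

\begin{proof}
The nonzero entries of rows $p+1,\dots,p+s$ lie in a set $J$ of at most $ks$ columns, all
with index greater than $p$. By \eqref{eq:top},
\[
\sum_{i=p+1}^{p+s}y_i=\sum_{j\in J}\sum_{i=p+1}^{p+s}y_iU_{ij}
\leq\sum_{j\in J}x_j\leq X(p+ks)-X(p).\qedhere
\]
\end{proof}

A \emph{plan} is a nonnegative upper triangular matrix $\bF$ with row sums $y_i$ and column
sums $x_j$. Given a plan, divide row $i$ by $y_i$ if $y_i>0$, and replace it by row $i$ of
$\bI$ otherwise. The result is an upper triangular row-stochastic $\bU$ with $\x=\y\bU$,
which has the same off-diagonal support as $\bF$.

The next theorem is a converse of Lemma~\ref{lem:nec} up to one entry per row. Its proof is
a discrete form of Lemma~\ref{lem:cut}. The way in which a remainder is kept in an ordered
list resembles the proof of Horn's theorem by Chan and Li \cite{CL}.

\begin{theorem}\label{th:U}
Let $b\geq1$ be an integer and $\x\prec_b\y$. Then $\x=\y\bU$ for an upper triangular
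row-stochastic $\bU$ with at most $b+1$ nonzero entries in each row and at most $2n-1$ in
total.
\end{theorem}

\begin{proof}
We fill the rows of a plan in the order $m=n,\dots,1$. We keep a list
$z_1\geq z_2\geq\dots\geq0$, initially $x_1,\dots,x_n,0,0,\dots$. Each entry carries its
initial position as a label. Entries will only be decreased or deleted, so a label is never
smaller than the current position. Before row $m$ is filled we require
\begin{equation}\label{eq:list}
y_{p+1}+\dots+y_{p+s}\leq z_{p+1}+\dots+z_{p+bs}\qquad(p\geq0,\ s\geq1,\ p+s\leq m).
\end{equation}
For $m=n$ this is \eqref{eq:W}.

If $y_m=0$, row $m$ is zero and the list is unchanged. Otherwise, put
$W_q=z_q+\dots+z_{q+b-1}$. By \eqref{eq:list} we have $W_m\geq y_m$, so there is a largest
$q\geq m$ with $W_q\geq y_m$. The number $\pi=y_m-W_{q+1}$ satisfies
\[
0<\pi\leq W_q-W_{q+1}=z_q-z_{q+b}.
\]
In row $m$, write $\pi,z_{q+1},\dots,z_{q+b}$ in the columns given by the labels of
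positions $q,\dots,q+b$, omitting zeros. This row has sum $y_m$ and uses only columns
$m,\dots,n$. Then replace $z_q$ by $z_q-\pi$ and delete $z_{q+1},\dots,z_{q+b}$. The list
stays ordered, since $z_q-\pi\geq z_{q+b}$.

Let $p+s\leq m-1$, so that $p+1<q$. If $p+bs<q$, the right side of \eqref{eq:list} is
unchanged. Otherwise its new value, written in terms of the old list, is
\[
\sum_{j=p+1}^{p+b(s+1)}z_j-y_m\geq\sum_{i=p+1}^{p+s+1}y_i-y_m\geq\sum_{i=p+1}^{p+s}y_i .
\]
So \eqref{eq:list} is preserved.

Filling row $m$ lowers the sum of the list by $y_m$. The final list is therefore zero, which
means that column $j$ has sum $x_j$. Thus we have a plan. Each row of the associated $\bU$
consists of one entry, coming from $\pi$ or from $\bI$, and of at most $b$ entries coming
from deleted positive members of the list. There are at most $n-1$ of the latter in all,
because the member decreased last is never deleted.
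\end{proof}

A column of the matrix just constructed may have many nonzero entries. For
Section~\ref{sec:R} we need sparse columns as well. We use the form of plan in Li's lemma
\cite{Li}, which is built from the last coordinate to the first and gives each coordinate at
most one supplier other than itself. What is new is a selection rule, with its invariant
\eqref{eq:inv}, that bounds the number of coordinates served by each supplier.

\begin{theorem}\label{th:forest}
Let $b\geq1$ be an integer and $\x\prec_b\y$. There is a plan with at most one nonzero
off-diagonal entry in each column, and at most $2b-1$ nonzero off-diagonal entries in each
row.
\end{theorem}

\begin{proof}
Put $c=2b-1$. We treat the coordinates in the order $m=n,\dots,1$. Before step $m$ we hold a
pool $Q$ of \emph{requests} $r_j\in[0,x_j]$ with distinct labels $j>m$. The pool is initially
empty. List its requests as $q_1\geq q_2\geq\cdots$, padded with zeros, and put
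$\sigma_k(Q)=q_1+\dots+q_k$, with $\sigma_0(Q)=0$. The invariant before step $m$ is
\begin{equation}\label{eq:inv}
Y(p+s)-Y(p)\leq X(m)-X(p)+\sigma_{2(p+bs-m)}(Q)
\end{equation}
for all integers $p\geq0$, $s\geq1$ with $p+s\leq m\leq p+bs$. For $m=n$ it follows from
\eqref{eq:W}, since then $X(p+bs)=X(n)$.

\smallskip
\noindent\emph{Step $m$.} Let $h\geq0$ be the least integer with
$q_{h+1}+\dots+q_{h+c}\leq y_m$. Let $G_m$ be the set of labels of the requests in these $c$
positions, and put
\[
\pi_m=y_m-(q_{h+1}+\dots+q_{h+c})\geq0 .
\]
We claim that $\pi_m\leq x_m$. If $h\geq1$, the minimality of $h$ and the ordering of $\x$
give
\begin{equation}\label{eq:pi}
\pi_m<q_h-q_{h+c}\leq q_h\leq x_m .
\end{equation}
If $h=0$, then \eqref{eq:inv} with $p=m-1$ and $s=1$ gives
$y_m\leq x_m+\sigma_{2b-2}(Q)\leq x_m+\sigma_c(Q)$, which is again the claim. We form the new
pool $Q'$ by removing the requests with labels in $G_m$ and inserting
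$r_m=x_m-\pi_m\in[0,x_m]$.

\smallskip
\noindent\emph{The invariant is preserved.} Let $p+s\leq m-1\leq p+bs$, and put
$k=2(p+bs-m+1)$. We must prove that
\begin{equation}\label{eq:goal}
Y(p+s)-Y(p)\leq X(m-1)-X(p)+\sigma_k(Q').
\end{equation}
If $k=0$, this is \eqref{eq:W}. Otherwise $k\geq2$ and $p+bs\geq m$, and there are two cases.

Suppose that $k-1\leq h$. Then $Q'$ contains $r_m,q_1,\dots,q_{k-1}$, and
$\pi_m\leq q_h\leq q_{k-1}$ by \eqref{eq:pi}. Hence
\[
\sigma_k(Q')\geq x_m-\pi_m+\sigma_{k-1}(Q)\geq x_m+\sigma_{k-2}(Q).
\]
As $k-2=2(p+bs-m)$, inequality \eqref{eq:goal} follows from \eqref{eq:inv} for $(p,s)$.

Suppose that $k-1>h$. Use $r_m$ together with the $k-1$ values
$q_1,\dots,q_h,q_{h+c+1},\dots,q_{k-1+c}$. This gives
\[
\sigma_k(Q')\geq(x_m-\pi_m)+\sigma_{k-1+c}(Q)-(y_m-\pi_m)=x_m-y_m+\sigma_{k-1+c}(Q).
\]
Now $k-1+c=2(p+b(s+1)-m)$ and $p+s+1\leq m$, so \eqref{eq:inv} applies to $(p,s+1)$. The
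right side of \eqref{eq:goal} is therefore at least $Y(p+s+1)-Y(p)-y_m$. Since
$y_{p+s+1}\geq y_m$, this proves \eqref{eq:goal}.

\smallskip
\noindent\emph{The plan.} Step $m$ changes the sum of the pool by $x_m-y_m$. After step $1$
this sum is zero, so every request that was never removed is zero. Put $F_{mm}=\pi_m$ and
$F_{mj}=r_j$ for $j\in G_m$, all other entries being zero. Row $m$ has sum $y_m$, and column
$j$ has sum $\pi_j+r_j=x_j$. The sets $G_m\subseteq\{m+1,\dots,n\}$ are pairwise disjoint and
have at most $2b-1$ elements each, as required.
\end{proof}

\begin{example}
Let $\y=(7,5,3,1,0,0)$ and $\x=(4,4,3,3,1,1)$. Here $\beta=7/4$, and we take $b=2$. The
procedure creates the requests $r_6=1$, $r_5=1$, $r_4=3$, $r_3=1$, $r_2=3$, $r_1=0$. If ties
are listed by increasing label, the nonempty sets are $G_4=\{6\}$, $G_3=\{5\}$,
$G_2=\{3,4\}$ and $G_1=\{2\}$. We obtain
\[
\bU=\begin{bmatrix}
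4/7&3/7&0&0&0&0\\
0&1/5&1/5&3/5&0&0\\
0&0&2/3&0&1/3&0\\
0&0&0&0&0&1\\
0&0&0&0&1&0\\
0&0&0&0&0&1
\end{bmatrix}.
\]
\end{example}

\section{Majorization by parallel rounds of transforms}\label{sec:R}

For $\x\prec\y$, let $R(\x,\y)$ be the least number of rounds of $\bB$-transforms leading
from $\y$ to $\x$, with no limit on the total number of transforms.

\begin{theorem}\label{th:rounds}
If $\x\prec\y$, then
\[
\lceil\log_2\beta\rceil\leq R(\x,\y)\leq\lceil\log_2\beta\rceil+3 .
\]
The upper bound can be met with at most $n-1$ transforms in total.
\end{theorem}

\begin{proof}
A round is an upper triangular row-stochastic matrix with at most two nonzero entries per
row. A product of $R$ rounds thus has at most $2^R$ nonzero entries per row, and
Lemma~\ref{lem:nec} gives $\beta\leq2^R$.

For the upper bound, let $b=\lceil\beta\rceil$, and take the sets $G_m$ and the requests
$r_j$ from the proof of Theorem~\ref{th:forest}. Write $r(G)=\sum_{j\in G}r_j$.

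First, every $m$ with $G_m\neq\emptyset$ sends the amount $r(G_m)$ to coordinate $\min G_m$.
Each coordinate sends at most once and receives at most once, and each move goes to a larger
index. The moves therefore form vertex-disjoint paths, and taking alternate edges of these
paths schedules them in two rounds. They are feasible in any order, since $r(G_m)\leq y_m$.

Call the nonempty sets $G_m$ \emph{groups}. At this point each coordinate $j$ holds
$x_j-r_j$, except that the least element of each group $G$ holds $r(G)$ in addition. Recall
that $r_j=0$ if $j$ lies in no group. In each further round, split every group $G$ with
$|G|\geq2$ into its first $\lceil|G|/2\rceil$ elements $G'$ and the remaining elements $G''$,
and send $r(G'')$ from $\min G'$ to $\min G''$. These moves are feasible and use disjoint
pairs. They also preserve the description of the holdings just given. When all groups are
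singletons, the vector is $\x$. This takes at most
\[
\lceil\log_2(2b-1)\rceil\leq\lceil\log_2b\rceil+1=\lceil\log_2\beta\rceil+1
\]
further rounds.

A coordinate receives only at the moment when it becomes the least element of a group. This
happens at most once, and never for coordinate $1$. So at most $n-1$ transforms are used.
\end{proof}

Theorem~\ref{th:rounds} does not extend to $\bT$-transforms. For $\x=(n,\dots,n)$ and
$\y=(2n-1,n-1,\dots,n-1)$ we have $\beta<2$, but a round of $\bT$-transforms at most doubles
the number of components different from $n-1$. Thus $\lceil\log_2n\rceil$ rounds are needed.
We now prove that this many always suffice.

Given $\bv\in\mathbb{R}_+^n$, not necessarily ordered, call $S\subseteq\{1,\dots,n\}$
\emph{admissible} for $\bv$ if $\sum_{i\in S,\,i\leq k}(v_i-x_i)\geq0$ for all $k$, with
equality for $k=n$. A sufficient condition is that there be flows $f_{ij}\geq0$, for $i<j$ in
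$S$, such that the outflow minus the inflow at each $i\in S$ equals $v_i-x_i$. Indeed, the
$k$-th partial sum is then $\sum_{i\leq k<j}f_{ij}$.

\begin{lemma}\label{lem:split}
Let $S$ be admissible for $\bv$, and let $1\leq m<|S|$. There is a partition $S=S_1\cup S_2$
with $|S_1|=m$ such that both parts are admissible after at most one move. This move sends an
amount $\delta$ with $0<\delta\leq v_i-v_j$ from $i$ to $j$, where $i<j$ lie in different
parts.
\end{lemma}

\begin{proof}
Call $i\in S$ a \emph{donor} if $v_i>x_i$, and a \emph{recipient} if $v_i<x_i$. Let $\Delta$
be the total excess of the donors. Tile $(0,\Delta]$ by left-open, right-closed intervals
$J_i$ of length $v_i-x_i$, one for each donor, in increasing order of $i$. Tile it a second
time, in the same way, by intervals $J_j$ of length $x_j-v_j$ for the recipients.

For a donor $i$ and a recipient $j$, let $f_{ij}$ be the length of $J_i\cap J_j$; this is the
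north-west corner rule. If $j<i$, admissibility at $k=j$ shows that $J_j$ ends no later than
$J_i$ begins. So $f_{ij}>0$ implies $i<j$. The net outflow at each $i\in S$ is $v_i-x_i$.

Order $S$ by the right endpoints of the intervals, giving the endpoint $0$ to elements with
$v_i=x_i$ and breaking ties arbitrarily. Let $S_1$ consist of the first $m$ elements, let
$S_2=S\setminus S_1$, and let $\tau$ be the largest endpoint in $S_1$. If no positive flow
joins the two parts, both are already admissible.

Otherwise $\tau>0$. All intervals of $S_1$ lie in $(0,\tau]$, and an interval of $S_2$ that
meets $(0,\tau]$ must contain $\tau$. Exactly two intervals contain $\tau$, and one of them
belongs to $S_1$. Hence all positive flows between the parts involve a single element
$h\in S_2$. Let $\delta\leq|v_h-x_h|$ be their sum, and let $N\subseteq S_1$ be the set of
their other ends.

If $h$ is a donor, put $j=\min N$ and move $\delta$ from $h$ to $j$. Delete the flows between
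the parts, and add a flow $f_{hj'}$ from $j$ to each other $j'\in N$. Here
$v_h-\delta\geq x_h\geq x_j>v_j$.

If $h$ is a recipient, put $i=\max N$ and move $\delta$ from $i$ to $h$. Delete the flows
between the parts, and add a flow $f_{i'h}$ from each other $i'\in N$ to $i$. Here
$v_h+\delta\leq x_h\leq x_i<v_i$.

In both cases the move has the stated form. The new flows go to larger indices, stay within
the parts, and have the net outflows required by the new vector. So both parts are admissible.
\end{proof}

\begin{theorem}\label{th:T}
If $\x\prec\y$, then $\x$ is obtained from $\y$ by at most $n-1$ moves in at most
$\lceil\log_2n\rceil$ rounds, where each move can be made both by a $\bB$-transform and by a
$\bT$-transform. For every $n$, there is a pair for which neither bound can be lowered, for
either type of transform.
\end{theorem}

\begin{proof}
The set $\{1,\dots,n\}$ is admissible for $\y$. In each round, apply Lemma~\ref{lem:split}
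with $m=\lceil|S|/2\rceil$ to every current part $S$ with $|S|\geq2$. After
$\lceil\log_2n\rceil$ rounds and $n-1$ splittings all parts are singletons, and $\{i\}$ is
admissible only if $v_i=x_i$.

For $\y=(n,0,\dots,0)$ and $\x=(1,\dots,1)$, a transform increases the number of positive
components by at most one, and a round at most doubles it. This gives both lower bounds.
\end{proof}

The following theorem collects the results so far. It is the quantitative counterpart of
Theorem~\ref{th:BV}.

\begin{theorem}\label{th:main}
Let $\x,\y\in\mathbb{R}_+^n$ be nonincreasing with $\x\prec\y$, and let $\beta$ be given by
\eqref{eq:beta}.
\begin{enumerate}
\item[(1)] Among lower triangular row-stochastic $\bL$ with $\y=\x\bL$, the minimum of the
largest column sum is $\beta$.
\item[(2)] Among upper triangular row-stochastic $\bU$ with $\x=\y\bU$, the minimum of the
largest number of nonzero entries in a row is $\lceil\beta\rceil$ or $\lceil\beta\rceil+1$.
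The latter bound can be met with at most $2n-1$ nonzero entries in total.
\item[(3)] At most $n-1$ $\bB$-transforms, in at most
$\min\{\lceil\log_2\beta\rceil+3,\lceil\log_2n\rceil\}$ rounds, lead from $\y$ to $\x$. No
sequence of $\bB$-transforms does so in fewer than $\lceil\log_2\beta\rceil$ rounds. The same
holds for $\bA$-transforms leading from $\x$ to $\y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is Theorem~\ref{th:L}. Part (2) follows from Lemma~\ref{lem:nec} and
Theorem~\ref{th:U}, and part (3) from Theorems~\ref{th:rounds} and \ref{th:T}.
\end{proof}

Unless $\mathrm{P}=\mathrm{NP}$, no formula computable in polynomial time gives the exact
minimum in (2) or (3). The reduction below is modelled on the one of Epstein and van Stee
\cite{EvS} for packing splittable items.

\begin{theorem}\label{th:hard}
For integer vectors $\x\prec\y$, it is NP-hard to decide whether $R(\x,\y)\leq2$. It is also
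NP-hard to decide whether $\x=\y\bU$ for an upper triangular row-stochastic $\bU$ with at most
four nonzero entries per row.
\end{theorem}

\begin{proof}
In the NP-complete problem \textsc{3-Partition} \cite{GJ}, we are given integers
$a_1\geq\dots\geq a_{3m}$ in $(K/4,K/2)$ with sum $mK$. The question is whether they can be
divided into $m$ triples of sum $K$. Put
\[
\y=(\underbrace{2K,\dots,2K}_{m},\underbrace{0,\dots,0}_{3m}),\qquad
\x=(\underbrace{K,\dots,K}_{m},a_1,\dots,a_{3m}),
\]
so that $\x\prec\y$.

Suppose that the triples exist, and let $j_1<j_2<j_3$ be the coordinates of the $i$-th one.
In the first round, $i$ sends $x_{j_2}+x_{j_3}$ to $j_2$. In the second, $i$ sends $x_{j_1}$
to $j_1$, and $j_2$ sends $x_{j_3}$ to $j_3$. So $R(\x,\y)\leq2$. This in turn gives a matrix
$\bU$ with at most four nonzero entries per row.

Suppose finally that such a $\bU$ exists. Its first $m$ rows must meet all $4m$ columns, so
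their supports are disjoint and have size four. They divide the components of $\x$ into
quadruples of sum $2K$. All components are positive, so no quadruple contains two copies of
$K$. Each therefore contains exactly one, together with a triple of sum $K$.
\end{proof}

\begin{example}
In Example~\ref{ex:ladder}, all $m=(n-1)/2$ transforms constructed in \cite{BV} involve the
first coordinate, so they occupy $m$ rounds. Three rounds are enough. For $1\leq i\leq m$,
send $m+1-i$ from $i$ to $i+1$, in the first round if $i$ is odd and in the second if $i$ is
even. In the third round, send $1$ from $i+1$ to $m+1+i$ for each such $i$.
\end{example}

\section{Applications}\label{appl}

For a probability vector $\x$ and $\alpha\in(0,\infty)$, the R\'enyi entropy is
$H_\alpha(\x)=(1-\alpha)^{-1}\log_2\sum_jx_j^\alpha$ if $\alpha\neq1$, and $H_1$ is the
Shannon entropy. These functions are Schur-concave, so $\x\prec\y$ implies
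$H_\alpha(\x)\geq H_\alpha(\y)$. For $\alpha=1$, stronger lower bounds on the difference were
given in \cite{CDZ}, in \cite{HV} and, by means of upper triangular matrices, in \cite{BV}.
Theorem~\ref{th:L} supplies a bound on the other side, with no explicit dependence on $n$.

\begin{theorem}\label{th:entropy}
Let $\x\prec\y$ be probability vectors. Every convex $\phi:[0,1]\to\mathbb{R}$ with
$\phi(0)=0$ satisfies
\begin{equation}\label{eq:phi}
\beta\sum_{i=1}^n\phi(y_i/\beta)\leq\sum_{j=1}^n\phi(x_j).
\end{equation}
Consequently $H_\alpha(\x)\leq H_\alpha(\y)+\log_2\beta$ for all $\alpha\in(0,\infty)$, with
equality when $\x$ is uniform and $\y$ is uniform on its support.
\end{theorem}

\begin{proof}
Take $\bL$ from Theorem~\ref{th:L} with $b=\beta$. Then
$y_i/\beta=\sum_j(L_{ji}/\beta)x_j$, and these weights have sum at most $1$. Put the missing
weight on the point $0$. Jensen's inequality gives
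$\beta\phi(y_i/\beta)\leq\sum_jL_{ji}\phi(x_j)$, and summing over $i$ proves \eqref{eq:phi}.
The entropy bound follows by taking $\phi(t)=t^\alpha$, $t\log_2t$ or $-t^\alpha$, according
as $\alpha>1$, $\alpha=1$ or $\alpha<1$.

If $\x$ is uniform and $\y$ is uniform on $k$ points, then \eqref{eq:W} reads
\[
\frac{\min\{s,\max\{k-p,0\}\}}{k}\leq\frac{\min\{bs,n-p\}}{n},
\]
which holds for $b=n/k$. Since $H_\alpha(\x)-H_\alpha(\y)=\log_2(n/k)$, equality follows.
\end{proof}

Our second application concerns Horn's theorem \cite{Horn}, which states that for
$\x\prec\y$ there is a real symmetric matrix with eigenvalues $\y$ and diagonal $\x$. Chan and
Li \cite{CL} construct it with $n-1$ successive plane rotations. The same number of rotations
is enough in logarithmic depth.

\begin{theorem}\label{th:Horn}
If $\x\prec\y$, there is an orthogonal matrix $\bO$ such that
$\bO^{\mathsf T}\operatorname{diag}(\y)\bO$ has diagonal $\x$, and $\bO$ is a product of at
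most $n-1$ rotations in coordinate planes, arranged in at most $\lceil\log_2n\rceil$ layers on
disjoint pairs. Both bounds are optimal in the worst case, for every $n$.
\end{theorem}

\begin{proof}
Start from $\operatorname{diag}(\y)$ and follow the proof of Theorem~\ref{th:T}. We maintain
two properties: the diagonal is the current vector $\bv$, and the principal submatrix on each
current part is diagonal.

Suppose that a part $S$ is split by moving $\delta$ from $i$ to $j$. Conjugate by the rotation
in the $(i,j)$-plane through an angle $\theta$ with $\sin^2\theta=\delta/(v_i-v_j)$. The
$(i,j)$ entry was zero, so the two diagonal entries become $v_i-\delta$ and $v_j+\delta$.
Within $S$, only the off-diagonal entries $(i,j)$ and $(j,i)$ can become nonzero, and $i$ and
$j$ now lie in different parts. The principal submatrices on the other parts are untouched.
So both properties persist, and the final diagonal is $\x$.

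For $\y=(n,0,\dots,0)$ and $\x=(1,\dots,1)$, all entries of the first row of $\bO$ must be
nonzero. Multiplying on the right by a rotation enlarges the support of a row by at most one,
and a layer at most doubles it.
\end{proof}

\section{Conclusions}

For nonnegative nonincreasing vectors, the inequalities \eqref{eq:W} interpolate between
equality and majorization. The least parameter for which they hold determines the best column
sums of a lower triangular witness exactly, the best row support of an upper triangular
witness within one, and the number of rounds of triangular transforms within three. Two
questions remain. We do not know the best additive constant in Theorem~\ref{th:rounds}. For
$\bT$-transforms we have found the optimal number of rounds only in the worst case, and a
pair-by-pair estimate would need an invariant other than $\beta$.

\end{document}
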